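# Approximating Oblivious Decision Trees with Multiway Branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decision trees for entity identification in which all branches test the attributes in one common order. Given a table with $N$ entities, the task is to choose the order that minimizes the average number of tests. This problem has been known to be NP-hard since 1977, and earlier methods approximate it within $O(\log N)$. We show that its approximation threshold is $2\ln\ln N$. A greedy rule achieves a ratio of $4\ln\ln N+7$, and a deterministic LP-based algorithm achieves $(2+o(1))\ln\ln N$, for attributes with any number of values. Unless P = NP, no polynomial-time algorithm achieves $(2-\varepsilon)\ln\ln N$, even on binary tables.

## 1 Introduction

A testing procedure often has to be fixed before any outcome is seen. A laboratory may pass every sample through the same line of instruments and take it off the line once it has been recognized. A trie index reads the fields of every record in the same order and stops when a single record matches. In such settings, the outcomes determine when testing ends, but they have no influence on which test comes next. The resulting decision trees are called *oblivious*. This paper determines how well the best oblivious tree can be approximated.

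**Oblivious Decision Trees - Problem Statement.** We are given a table whose $N$ rows, the *entities*, are distinct, and whose $m$ columns are the *attributes*. An ordering of the attributes defines a decision tree. All internal nodes on the $t$-th level test the $t$-th attribute, and a node becomes a leaf as soon as only one entity reaches it. The cost of the ordering is the sum of the depths of the leaves. The $\mathcal{OBT}$ problem asks for an ordering of minimum cost.

*Example:* Let the entities be the pairs $(z,c)$ with $z\in\{0,1\}^n$ and $c\in\{1,2,3,4\}$. There is one attribute for each bit of $z$, and there are four more attributes $a_1,\dots,a_4$. The attribute $a_j$ returns $z$ if $c=j$, and a blank otherwise. An ordering that starts with $a_1,\dots,a_4$ costs $2.5N$. One that starts with the bits costs at least $nN=N(\log_2N-2)$. □

For unrestricted decision trees, Chakaravarthy et al. [1] analyzed the greedy rule that separates the most pairs. Chakaravarthy, Pandit, Roy and Sabharwal [2] proved a ratio of $4\log N$ for the rule that minimizes the heaviest branch. A ratio of $O(\log N)$ is now known for arbitrary weights and test costs [3], and $O(\log N/\log\log N)$ is known for unweighted tables with a bounded number of values [4]. See [5] for a recent account.

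The analysis in [2] treats each centroidal path of the tree as a solution to the Minimum Sum Set Cover (MSSC) problem, an ordering problem whose approximation threshold is 4 [6]. The logarithm arises because centroidal paths are nested, each with its own ordering. This raises the following question. If the entire tree must follow a single ordering, is the right ratio a constant, as for MSSC, or does the logarithm remain? The rules of [1, 2] do not settle it. On the example above both test all the bits first, so they lose a factor of $\Omega(\log N)$ even against an oblivious tree.

Comer and Sethi [7] proved that the $\mathcal{OBT}$ problem is NP-hard, in the form of minimizing the average access time of a trie with leaf chains deleted. It is a special case of submodular ranking, and the algorithm of Azar and Gamzu [8] gives a ratio of $O(\log N)$. Jia et al. [9] study it as non-adaptive identification and extend this bound to noisy tests. With weights on the entities the logarithm is necessary, since one heavy entity can encode set cover. For the unweighted problem, we know of no earlier $o(\log N)$ algorithm and no earlier superconstant hardness.

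We show that the answer lies strictly between the two possibilities. Theorem 1 gives a greedy algorithm with ratio $4\ln\ln N+7$. Theorem 2 improves this to $(2+o(1))\ln\ln N$, and Theorem 3 shows that the constant 2 is optimal unless P = NP. All ratios are relative to the best oblivious tree.

The algorithms measure the work remaining for an entity by the logarithm of the number of entities that still agree with it. This quantity starts at about $\log N$ and can be made to fall geometrically on average, which accounts for the double logarithm. Entropy potentials were used by Berman, DasGupta and Kao [10] for the minimum test set problem, where the ratio is logarithmic. Our greedy rule divides the progress by the remaining work, as in [8], and its analysis uses the charging argument of [6, 8]. The theorem of [8] does not apply to this measure, because the progress of a single entity is not submodular. We use instead an inequality that holds for the sum over a class of entities. The constant 2 comes from an LP built on this inequality. We round it using $\alpha$-points as in scheduling [11], and solve it only as far as the rounding requires, as in [12]. The hardness proof combines set cover with label cover. It borrows the random colourings in Feige's reduction for maximum coverage [13] and the dummy coordinates of Feige and Kilian [14].

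We do not know whether the greedy rule, or some other combinatorial algorithm, attains the constant 2.

## 2 Preliminaries

Let $\mathcal E$ be the set of entities and $\mathcal A$ the set of attributes, with $N,m\ge2$. We write $e.a$ for the value of attribute $a$ on entity $e$. For $S\subseteq\mathcal E$ and $B\subseteq\mathcal A$, let $S/B$ be the partition of $S$ into *classes* of entities that agree on all of $B$. The set $B$ *isolates* $e$ if $\{e\}\in\mathcal E/B$. Let $\mathrm{rem}(B)$ be the number of entities that $B$ does not isolate.

If $B_t$ consists of the first $t$ attributes of an ordering $\sigma$, the depth of $e$ is the least $t$ for which $B_t$ isolates $e$. Hence
$$\mathrm{cost}(\sigma)=\sum_{t=0}^{m-1}\mathrm{rem}(B_t).$$

$\mathcal{OBT}$ **Problem:** Find an ordering of minimum cost. The minimum is denoted by OPT.

To keep all numbers rational, we use harmonic numbers $H_n$ in place of logarithms. Put $h(n)=2(H_n-1)$. This function is strictly increasing, with $h(1)=0$, $h(2)=1$ and $h(n)\le2\ln n$. Define
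$$\Phi(S,B)=\sum_{C\in S/B}|C|\,h(|C|),\qquad \mathrm{gain}(S,B)=\Phi(S,\emptyset)-\Phi(S,B).$$
We write $\mathrm{gain}(S,a)$ when $B=\{a\}$. The definitions give
$$\Phi(S,B)-\Phi(S,B\cup\{a\})=\sum_{C\in S/B}\mathrm{gain}(C,a).\tag{1}$$

## 3 Greedy Algorithm

Suppose that the attributes in $B$ have already been placed. The *score* of an attribute $a$ is
$$\mathrm{score}(B,a)=\sum_{C\in\mathcal E/B,\ |C|\ge2}\frac{\mathrm{gain}(C,a)}{h(|C|)}.$$
The algorithm repeatedly appends an attribute of highest score (see Figure 1). Attributes in $B$ have score zero. As the rows are distinct, some attribute has positive score whenever $\mathrm{rem}(B)>0$.

```
Procedure GreedyOrder
Begin
  B := empty set.
  While rem(B) > 0,
    Choose an attribute a maximizing score(B, a).
    Append a to the ordering and add it to B.
  Append the unused attributes and return the ordering.
End
```
**Fig. 1.** The greedy ordering

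**Theorem 1.** *The greedy ordering costs at most $4(1+\ln h(N))\,\mathrm{OPT}\le(4\ln\ln N+7)\,\mathrm{OPT}$.*

## 4 Analysis of the Greedy Ordering: Proof of Theorem 1

Both of our algorithms rest on the following inequality.

**Proposition 1.** *For every nonempty $S\subseteq\mathcal E$ and every $B\subseteq\mathcal A$,*
$$\sum_{a\in B}\mathrm{gain}(S,a)\ \ge\ \mathrm{gain}(S,B)\ \ge\ h(|S|)\cdot|\{e\in S: B\text{ isolates }e\}|.$$

*Proof.* Let $n=|S|$, and draw a probability distribution $P$ on $S$ uniformly from the simplex. For a subset $C$ of size $k$, where $1\le k<n$, the mass $P(C)$ has the Beta$(k,n-k)$ distribution. A standard integral (see [15]) gives
$$\mathbb E[-P(C)\ln P(C)]=\frac kn(H_n-H_k),$$
and this also holds for $k=n$. Sum over $C\in S/B$. We find that $\mathrm{gain}(S,B)$ is $2n$ times the expected Shannon entropy of the partition $S/B$ under $P$. For each fixed $P$, the entropy of $S/B$ is at most the sum of the entropies of the partitions $S/\{a\}$, $a\in B$. This proves the first inequality.

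For the second, write $\mathrm{gain}(S,B)=\sum_{e\in S}(h(n)-h(n_e))$, where $n_e$ is the size of the class of $e$ in $S/B$. Every term is nonnegative, and an isolated entity contributes $h(n)$. □

Let $L=1+\ln h(N)$. Let $R_i$ be the number of entities not isolated before iteration $i$ of the greedy loop, and let $g_i>0$ be the score of the attribute chosen in that iteration. Let $B^*_t$ consist of the first $t$ attributes of an optimal ordering (all attributes if $t\ge m$), and put $R^*_t=\mathrm{rem}(B^*_t)$.

**Lemma 1.** *For every iteration $i$, we have (a) $t\,g_i\ge R_i-R_t^*$ for all integers $t\ge0$, and (b) $\sum_{j\ge i}g_j\le L\,R_i$.*

*Proof.* (a) Let $B$ be the set placed before iteration $i$. Apply Proposition 1 to $B_t^*$ and each class $C\in\mathcal E/B$ with $|C|\ge2$. Dividing by $h(|C|)$ and summing shows that $\sum_{a\in B_t^*}\mathrm{score}(B,a)$ is at least the number of entities isolated by $B_t^*$ but not by $B$. That number is at least $R_i-R_t^*$, and each score is at most $g_i$.

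(b) Fix an entity $e$, and let $n_j$ be the size of its class after iteration $j$. If $n_{j-1}\ge2$, then $e$ contributes $1-h(n_j)/h(n_{j-1})$ to $g_j$. Otherwise it contributes nothing. Its contribution is 1 in the iteration that isolates it. Each earlier contribution is at most $\ln h(n_{j-1})-\ln h(n_j)$, and these sum to at most $\ln h(N)$. So $e$ contributes at most $L$ in all. Only $R_i$ entities contribute from iteration $i$ onwards. □

Define the *price* of iteration $i$ as $p_i=R_i/g_i$. At least $p_i/2$ integers $t\ge0$ satisfy $2t\le p_i$. The cost of the greedy ordering is therefore
$$\sum_iR_i=\sum_ig_ip_i\le2\sum_{t\ge0}\ \sum_{i:\,p_i\ge2t}g_i.$$
Fix $t$ for which the inner sum is nonempty, and let $i$ be its first index. Then $tg_i\le R_i/2$, so Lemma 1(a) gives $R_i\le2R_t^*$. By Lemma 1(b), the inner sum is at most $2LR_t^*$. The cost is thus at most $4L\sum_tR_t^*=4L\cdot\mathrm{OPT}$, which proves Theorem 1. □

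## 5 Improving the Constant

**Theorem 2.** *The $\mathcal{OBT}$ problem has a deterministic polynomial-time algorithm with approximation ratio $2\ln\ln N+O(\ln\ln\ln N)$.*

Number the positions of an ordering from $0$ to $m-1$. The variable $x_{a,s}\ge0$ indicates that attribute $a$ is in position $s$. For $0\le t<m$, the variable $y_{e,t}\in[0,1]$ indicates that the first $t$ attributes isolate $e$. Write $X_{a,t}=\sum_{s<t}x_{a,s}$. For an integer $Z$, consider the constraints
$$\sum_ax_{a,s}=1\qquad\text{for all }s,\tag{2}$$
$$\sum_{a:\,e.a\ne f.a}X_{a,t}\ge y_{e,t}\qquad\text{for all }t\text{ and all entities }e\ne f,\tag{3}$$
$$\sum_aX_{a,t}\,\mathrm{gain}(C,a)\ge h(|C|)\sum_{e\in C}y_{e,t}\qquad\text{for all }t\text{ and }\emptyset\ne C\subseteq\mathcal E,\tag{4}$$
$$\sum_{t}\sum_e(1-y_{e,t})\le Z.\tag{5}$$
Every ordering of cost at most $Z$ gives a feasible point, with (4) following from Proposition 1.

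Fix an integer $\Lambda\ge2$ with $L\le\Lambda\le L+2$, and let $\lambda=\lceil\log_2\Lambda\rceil$. Let $\Gamma$ be the cost of the greedy ordering, and put $\Delta=\Gamma/\Lambda^2$. Theorem 1 gives $\Delta\le4\,\mathrm{OPT}/\Lambda$.

There are exponentially many constraints of type (4). The next lemma, proved in Section 6, lets us do without a full separation procedure.

**Lemma 2.** *Given a rational point $(x,y)$, one can find in polynomial time either a constraint that it violates or an ordering of cost at most*
$$2\left(1+\frac2\Lambda\right)(\Lambda+3\lambda+3)(Z+\Delta).$$

*Proof of Theorem 2.* For each $Z\in\{N,\dots,mN\}$, run the ellipsoid method [16] with Lemma 2 as its oracle, and stop as soon as an ordering is returned. Until then, every answer is a valid separating inequality. Each constraint has rational coefficients of polynomial length. So after polynomially many steps we obtain either an ordering or the conclusion that the polytope is empty. Output the cheapest ordering found.

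For $Z=\mathrm{OPT}$ the polytope is nonempty. The approximation ratio is therefore at most
$$2(1+2/\Lambda)(1+4/\Lambda)(\Lambda+3\lambda+3)=2\Lambda+O(\log\Lambda).$$
Since $\Lambda=\ln\ln N+O(1)$, the theorem follows. □

## 6 Rounding a Fractional Ordering: Proof of Lemma 2

We first check all constraints other than (4), and return a violated one if there is any. The argument below uses only polynomially many constraints of type (4). The algorithm checks each of these when it arises and returns it if it fails. We may therefore assume that every constraint we use holds.

**Choosing a threshold.** For $\alpha\in(0,1]$, let $\mathrm{Out}(\alpha)$ be the number of pairs $(e,t)$ with $y_{e,t}<\alpha$. By (5), $\int_0^1\mathrm{Out}(\alpha)\,d\alpha\le Z$. Choose $\alpha$ to minimize $(\mathrm{Out}(\alpha)+\Delta)/\alpha$. The minimum is attained at 1 or at a positive value $y_{e,t}$. It is at most the average under the density $2\alpha$, so
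$$\frac{\mathrm{Out}(\alpha)+\Delta}{\alpha}\le2(Z+\Delta).\tag{6}$$
Constraint (3) forces $y_{e,0}=0$, so the function Out takes values between $N$ and $mN$. Comparison with the threshold 1 then shows that $\alpha\ge1/m$. Put $G_t=\{e:y_{e,t}\ge\alpha\}$, so that $\sum_t(N-|G_t|)=\mathrm{Out}(\alpha)$.

**Schedules.** A *schedule* consists of slots $0,\dots,m-1$, each holding a list of attributes. We start with the greedy ordering, one attribute per slot, and only add to it. Let $B_t$ now denote the set of attributes in the slots before slot $t$. Concatenating the slots and deleting repetitions gives an ordering. If slot $t$ holds $n_t$ attributes, this ordering costs at most
$$\sum_tn_t\,\mathrm{rem}(B_t).\tag{7}$$

Let $\varphi_0,\dots,\varphi_{m-1}$ be nonnegative rational-valued functions on sets of attributes, computable in polynomial time. We say that they *decay* at a schedule if, for all $t$,
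$$\sum_aX_{a,t}\bigl(\varphi_t(B_t)-\varphi_t(B_t\cup\{a\})\bigr)\ge\alpha\,\varphi_t(B_t).$$

**Lemma 3.** *Let a schedule, rationals $n_t,c_t\ge0$ and an integer $r\ge1$ be given. There is a deterministic procedure, polynomial in $r$ and the input size, that makes $rm$ successive additions to the schedule with the following guarantee. If the functions $\varphi_t$ decay at each schedule encountered, then*
$$\sum_tn'_t\bigl(c_t+\varphi_t(B'_t)\bigr)\le\sum_t(n_t+r)\bigl(c_t+2\exp(-\alpha r)\,\varphi_t(B_t)\bigr).$$
*Here $B_t$ and $B'_t$ refer to the initial and final schedules, and $n'_t$ is $n_t$ plus the number of additions to slot $t$.*

We prove this in Section 6.1. We apply it twice, with
$$r_1=\lceil(\Lambda+2\lambda)/\alpha\rceil\qquad\text{and}\qquad r_2=\lceil\lambda/\alpha\rceil.$$
Both numbers are polynomially bounded because $\alpha\ge1/m$.

**First phase: separating the members of $G_t$ from one another.** Take $\varphi_t(B)=\Phi(G_t,B)$. For each class $C\in G_t/B_t$, constraint (4) gives
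$$\sum_aX_{a,t}\,\mathrm{gain}(C,a)\ge\alpha|C|\,h(|C|).$$
By (1), the functions decay. This is the only use of (4), and it involves at most $mN$ constraints per addition.

At the initial schedule, $\sum_t\varphi_t(B_t)\le h(N)\sum_t\mathrm{rem}(B_t)=h(N)\Gamma$. Also,
$$2\exp(-\alpha r_1)\,h(N)\,\Gamma\le2\exp(-\Lambda)\,h(N)\,\Gamma/\Lambda^2\le\Delta.$$
Apply Lemma 3 with $r=r_1$, $c_t=N-|G_t|$ and $n_t=1+r_2$. The extra $r_2$ reserves room for the second phase. Writing $c'_t=N-|G_t|+\Phi(G_t,B'_t)$, we obtain
$$\sum_tn'_tc'_t\le(1+r_1+r_2)(\mathrm{Out}(\alpha)+\Delta).\tag{8}$$
Slot $t$ now holds $n'_t-r_2$ attributes.

**Second phase: separating $G_t$ from the other entities.** Let $\Pi_t$ be the set of pairs $(e,f)$ of distinct entities that lie in one class of $\mathcal E/B'_t$, where $e$ is the only member of $G_t$ in that class. Each $f\notin G_t$ occurs in at most one pair, so $|\Pi_t|\le c'_t$. Let $\psi_t(B)$ be the number of pairs in $\Pi_t$ that agree on $B$. These functions decay at every schedule, by (3).

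For every $B\supseteq B'_t$ we have
$$\mathrm{rem}(B)\le c'_t+\psi_t(B).\tag{9}$$
To see this, consider an entity that $B$ does not isolate. If it lies outside $G_t$, it is counted in $N-|G_t|$. If it lies in a class of $G_t/B'_t$ of size at least two, it contributes at least $h(2)=1$ to $\Phi(G_t,B'_t)$. Otherwise, it is the first member of a pair counted by $\psi_t(B)$.

Apply Lemma 3 to the current schedule with the functions $\psi_t$, the numbers $n'_t-r_2$ and $c'_t$, and $r=r_2$. By (7) and (9), the resulting ordering costs at most
$$\begin{aligned}
\sum_tn'_t\bigl(c'_t+2\exp(-\alpha r_2)|\Pi_t|\bigr)&\le(1+2/\Lambda)\sum_tn'_tc'_t\\
&\le(1+2/\Lambda)\,\frac{\Lambda+3\lambda+3}{\alpha}\,(\mathrm{Out}(\alpha)+\Delta)&&\text{(by (8))}\\
&\le2(1+2/\Lambda)(\Lambda+3\lambda+3)(Z+\Delta)&&\text{(by (6)).}
\end{aligned}$$
This establishes Lemma 2, given Lemma 3. □

### 6.1 Filling the Slots

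*Proof of Lemma 3.* We use the method of conditional expectations. Let $\beta=1-\alpha/m\ge1/2$. Increase $n_t$ by one whenever an attribute is added to slot $t$. When $j$ additions remain, evaluate the current state by
$$\Psi_j=\sum_t\left[\Bigl(n_t+\frac jm\Bigr)c_t+\Bigl(n_t+\frac{2j}m\Bigr)\beta^j\varphi_t(B_t)\right].$$
Initially, $\Psi_{rm}$ is at most the right side of the claimed inequality. At the end, $\Psi_0$ equals its left side. It suffices to show that some addition makes the new $\Psi_{j-1}$ at most the old $\Psi_j$. The procedure can then try all $m^2$ additions and take the best.

Choose a slot $s$ uniformly, and add attribute $a$ to it with probability $x_{a,s}$. Fix $t$, and let $B_t^+$ be the new value of $B_t$. The number $n_t$ increases with probability $1/m$, so the term containing $c_t$ is unchanged in expectation. The set $B_t$ receives the new attribute exactly when $s<t$. Decay therefore gives $\mathbb E\,\varphi_t(B_t^+)\le\beta\varphi_t(B_t)$.

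Put $\nu=n_t+2(j-1)/m$. Since $B_t^+=B_t$ when $s=t$,
$$\mathbb E\bigl[(\nu+\mathbf 1_{s=t})\,\varphi_t(B_t^+)\bigr]\le\Bigl(\nu\beta+\frac1m\Bigr)\varphi_t(B_t)\le\Bigl(\nu+\frac2m\Bigr)\beta\,\varphi_t(B_t).$$
Multiplying by $\beta^{j-1}$ and summing over $t$ shows that $\mathbb E\,\Psi_{j-1}\le\Psi_j$. □

## 7 Hardness of Approximation

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. If a polynomial-time algorithm has ratio $(2-\varepsilon)\ln\ln N$ on all binary tables with sufficiently large $N$, then P = NP.*

We use two known results.

**Set cover** (Dinur and Steurer [17, Corollary 1.5]). Fix $\zeta>0$. Given a set cover instance of size $n$ and an integer $\tau\ge1$, it is NP-hard to distinguish the case that $\tau$ sets suffice from the case that more than $(1-\zeta)\tau\ln n$ sets are needed. The instance has at most $n$ elements, and we assume that each lies in some set.

**Label cover** ([18, 19]; see [13] for the regular form). An instance is a biregular bipartite graph on $(U,V)$ with a map $\pi_\xi:\Sigma\to\Sigma$ for each edge $\xi$. A labelling $\chi:U\cup V\to\Sigma$ satisfies $\xi=(u,v)$ if $\pi_\xi(\chi(v))=\chi(u)$. For every $\delta>0$ there is a constant-size alphabet $\Sigma$ for which every NP language has a polynomial-time reduction with the following property. For a yes-instance, some labelling satisfies all edges. For a no-instance, every labelling satisfies at most a $\delta$ fraction of them.

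We shall use the assumed algorithm, called polynomially many times, to solve the set cover gap problem. Each entity will carry $k\approx\log_2 n$ hidden bits, and reading a bit will require covering an element. To isolate many entities, one must then cover all but an $O(1/k)$ fraction of the elements, which costs a factor of $\ln k$. Label cover supplies the factor 2. A satisfying labelling lets us isolate the entities in $q$ successive groups. Without a good labelling, few entities are isolated until nearly all the work is done.

**Parameters.** Choose an integer $q$ and a rational $\eta\in(0,1/2)$ such that
$$(2-\varepsilon)\left(\frac12+\frac1q\right)<(1-\eta)^5.\tag{10}$$
Define the constants $\gamma=\eta^2/4$, $d=\lceil4/\eta^3\rceil$ and $\delta=\eta\gamma^2/(4q)$.

Take a set cover instance of size $n$ and an integer $\tau\le n$. We may assume that $n$ exceeds any given constant. Put $k=\lceil\log_2n\rceil$ and $\theta=8/(\eta\gamma k)<1$. Fix an integer $b$ with
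$$(1-\eta)^2\tau\ln k\le b\le(1-\eta)\tau\ln k.$$
Reduce the NP statement "$\tau$ sets suffice" to label cover with soundness $\delta$. By taking disjoint copies, assume $|V|\ge n$.

A *block* is a pair $(i,\mathbf v)\in[k]\times V^d$. There are $M=k|V|^d$ blocks. A *link* at $u\in U$ is a triple $\omega=(p,\xi,\mathbf v)$, where $p\in[d]$, $\mathbf v\in V^d$, and $\xi$ is an edge joining $u$ to $v_p$. We write $\mathbf v_\omega$ for its tuple, and put $\omega(\mathbf c)=\pi_\xi(c_p)$ for $\mathbf c\in\Sigma^d$.

**The table.** We build a table $\mathcal D_W$ for any nonempty set $W$ of elements. Let $Q$ be the number of pairs consisting of a link at $u$ and an element of $W$. This number is the same for all $u$, and $Q\ge k$. Choose a prime $P\in[Q,2Q]$. For each $u$, fix a surjection from $\mathbb F_P$ onto these pairs.

A *seed* $(s,s')\in\mathbb F_P^2$ determines pairs $(\omega_1,w_1),\dots,(\omega_k,w_k)$, where $(\omega_i,w_i)$ is the image of $s+is'$. For a uniform seed, these $k$ pairs are pairwise independent. Each takes every possible value with probability at least $1/(2Q)$.

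A *header* consists of a vertex $u\in U$, a colouring $\kappa:\Sigma\to[q]$ and a seed. There is one entity for each header and each string $z\in\{0,1\}^k$. The attributes are binary and of two kinds.

1. There are $O(k)$ attributes that spell out the header.
2. There is a *probe* $(i,\mathbf v,\mathbf c,j,S)$ for each block $(i,\mathbf v)$, each $\mathbf c\in\Sigma^d$, each $j\in[q]$ and each set $S$ of the set cover instance. The probe *opens bit $i$* of an entity if
$$\mathbf v_{\omega_i}=\mathbf v,\qquad\kappa(\omega_i(\mathbf c))=j,\qquad w_i\in S.$$
In that case its value is $z_i$. Otherwise its value is 0.

Whether a probe opens a bit depends only on the header. Every bit of every entity is opened by some probe, so the rows are distinct. The table has polynomial size, $N\ge n$, and $\ln\ln N\le\ln k+O(1)$.

**Lemma 4.** *If $\tau$ sets suffice, then $\mathcal D_W$ has an ordering of cost at most $(q/2+1)M\tau N$.*

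*Proof.* Fix a cover by at most $\tau$ sets and a labelling $\chi$ that satisfies all edges. Place the header attributes first, followed by $q$ stages. Stage $j$ consists of the probes $(i,\mathbf v,\chi(\mathbf v),j,S)$ for all blocks and all $S$ in the cover, where $\chi$ is applied coordinatewise. Each stage has at most $M\tau$ probes.

Every link $\omega$ at $u$ satisfies $\omega(\chi(\mathbf v_\omega))=\chi(u)$. So all bits of an entity are opened in stage $\kappa(\chi(u))$. For a uniform entity, this stage is uniform in $[q]$. The average depth is at most $O(k)+M\tau(q+1)/2$, and the lemma follows because $M\ge kn$. □

For a set $B$ of attributes, a vertex $u\in U$, a colouring $\kappa$, an index $i\in[k]$ and a link $\omega$ at $u$, define
$$\mathcal F_B(u,\kappa,i,\omega)=\{S:\ (i,\mathbf v_\omega,\mathbf c,\kappa(\omega(\mathbf c)),S)\in B\text{ for some }\mathbf c\}.$$
Thus $B$ opens bit $i$ of an entity exactly when $\mathcal F_B(u,\kappa,i,\omega_i)$ covers $w_i$. There are polynomially many such families. Call one *useful* if it has fewer than $b$ sets and leaves fewer than $\theta|W|$ elements of $W$ uncovered. The next lemma is proved in Section 8.

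**Lemma 5.** *Suppose that $\tau$ sets do not suffice. If $|B|\le(1-\eta)^2qMb$ and $B$ isolates at least $\eta N$ entities of $\mathcal D_W$, then one of the families $\mathcal F_B$ is useful.*

*Proof of Theorem 3.* Start with $W$ equal to the set of all elements, and repeat the following steps.

1. Run the assumed algorithm on $\mathcal D_W$. Let $B$ consist of the first $\lfloor(1-\eta)^2qMb\rfloor$ attributes of its ordering, or of all attributes if there are fewer.
2. If $B$ isolates fewer than $\eta N$ entities, reject.
3. If no family $\mathcal F_B$ is useful, accept.
4. Remove from $W$ the elements covered by one useful family. If $W$ is now empty, accept.

There are at most $\ln n/\ln(1/\theta)+1$ rounds, so the procedure takes polynomial time.

Suppose that $\tau$ sets suffice. By Lemma 4 and (10), each ordering in Step 1 has average depth at most
$$(2-\varepsilon)(\ln k+O(1))(q/2+1)M\tau\le(1-\eta)^5qM\tau\ln k\le(1-\eta)^3qMb.$$
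By Markov's inequality, $B$ isolates at least $\eta N$ entities. The procedure never rejects, and so it accepts.

Suppose that more than $(1-\eta/2)\tau\ln n$ sets are needed. Lemma 5 rules out acceptance in Step 3. Acceptance in Step 4 would give a cover of size at most
$$b\left(\frac{\ln n}{\ln(1/\theta)}+1\right)\le(1-\eta)\tau\ln k\left(\frac{\ln n}{\ln k-O(1)}+1\right)=(1-\eta+o(1))\,\tau\ln n,$$
which is impossible. So the procedure rejects. It therefore solves the NP-hard gap problem with $\zeta=\eta/2$. □

## 8 Finding a Useful Family: Proof of Lemma 5

Assume that no family is useful. We show that $B$ isolates at most $3\eta N/4$ entities. There are three steps: (i) most vertices $u$ have many links into blocks that contain few probes of $B$; (ii) for most pairs $(u,\kappa)$, many links give small families; (iii) for such pairs, most seeds leave a bit unopened. Random choices are uniform unless stated otherwise.

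Let $\mathrm{load}(i,\mathbf v,\mathbf c,j)$ be the number of probes $(i,\mathbf v,\mathbf c,j,S)$ in $B$, divided by $b$. The load of a block is the sum of these numbers over $\mathbf c$ and $j$. A block is *light* if its load is at most $(1-\eta)q$. The average load is at most $(1-\eta)^2q$, so at least an $\eta$ fraction of the blocks are light.

Let $\mu(u)$ be the probability that $(i,\mathbf v_\omega)$ is light, for a random $i$ and a random link $\omega$ at $u$.

**Claim 1:** $\Pr_u[\mu(u)<\eta/2]\le\eta/4$.

*Proof.* Let $f(\mathbf v)$ be the fraction of indices $i$ for which $(i,\mathbf v)$ is light, and put $f_p(v)=\mathbb E[f\mid v_p=v]$. The functions $f_p(v_p)-\mathbb Ef$ are the projections of $f-\mathbb Ef$ onto mutually orthogonal subspaces. Hence $\sum_p\mathrm{Var}f_p\le\mathrm{Var}f\le1/4$.

The number $\mu(u)$ is the average of $f_p(v)$ over all $p$ and all edges $(u,v)$. Biregularity gives $\mathbb E\mu=\mathbb Ef\ge\eta$. Together with Jensen's inequality, it also gives
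$$\mathrm{Var}\,\mu\le\frac1d\sum_p\mathrm{Var}f_p\le\frac1{4d}.$$
By Chebyshev's inequality, the probability in the claim is at most $1/(d\eta^2)\le\eta/4$. □

Call $(u,\kappa)$ *starved* if $\Pr_{i,\omega}\bigl[\,|\mathcal F_B(u,\kappa,i,\omega)|<b\,\bigr]\ge\gamma$.

**Claim 2:** A random pair $(u,\kappa)$ is starved with probability at least $1-\eta/2$.

*Proof.* For $c\in\Sigma$ and $j\in[q]$, define
$$\rho_u(c,j)=\mathbb E_{i,\omega}\Bigl[\mathbf 1_{(i,\mathbf v_\omega)\text{ light}}\sum_{\mathbf c:\ \omega(\mathbf c)=c}\mathrm{load}(i,\mathbf v_\omega,\mathbf c,j)\Bigr].$$
Let $\rho_u^*$ be the largest of these numbers, attained at $(c_u,j_u)$.

We first show that $\mathbb E_u\,\rho_u^*\le q\delta$. Give each $u$ the label $c_u$. Label each $v\in V$ randomly as follows. Choose $i$ and $p$, set $v_p=v$, and choose the other coordinates of $\mathbf v$ at random. If $(i,\mathbf v)$ is light, select $\mathbf c$ with probability $\frac1q\sum_j\mathrm{load}(i,\mathbf v,\mathbf c,j)$, and give $v$ the label $c_p$. These probabilities sum to at most 1. If no $\mathbf c$ is selected, use an arbitrary label.

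For a random edge $\xi$ at $u$, the choices made at its other endpoint produce a uniform link $(p,\xi,\mathbf v)$ at $u$. So the edge is satisfied with probability at least $\frac1q\sum_j\rho_u(c_u,j)\ge\rho_u^*/q$. Since $\tau$ sets do not suffice, no labelling satisfies more than a $\delta$ fraction of the edges. Hence $\mathbb E_u\,\rho_u^*\le q\delta$.

Now put $Y(u,\kappa)=\sum_c\rho_u(c,\kappa(c))$. For fixed $u$ and random $\kappa$, the summands are independent. By the definition of a light block,
$$\mathbb E_\kappa Y=\frac1q\sum_{c,j}\rho_u(c,j)\le(1-\eta)\mu(u)\le1.$$
It follows that $\mathrm{Var}_\kappa Y\le\frac1q\sum_{c,j}\rho_u(c,j)^2\le\rho_u^*$. Applying Chebyshev's inequality for each $u$ and averaging, we get
$$\Pr_{u,\kappa}\bigl[Y>(1-\eta)\mu(u)+\gamma\bigr]\le q\delta/\gamma^2=\eta/4.$$
Combining this with Claim 1, both $\mu(u)\ge\eta/2$ and $Y\le(1-\eta)\mu(u)+\gamma$ hold with probability at least $1-\eta/2$.

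Fix such a pair $(u,\kappa)$. For every $i$ and $\omega$,
$$\frac{|\mathcal F_B(u,\kappa,i,\omega)|}b\le\sum_{\mathbf c}\mathrm{load}\bigl(i,\mathbf v_\omega,\mathbf c,\kappa(\omega(\mathbf c))\bigr).$$
Multiply the right side by the indicator that $(i,\mathbf v_\omega)$ is light. The product has expectation exactly $Y$. So the probability that the block is light and the family has at least $b$ sets is at most $Y$. The family therefore has fewer than $b$ sets with probability at least
$$\mu(u)-Y\ge\eta\mu(u)-\gamma\ge\gamma.\qquad\square$$

**Claim 3:** If $(u,\kappa)$ is starved, then $B$ opens all $k$ bits for at most an $\eta/4$ fraction of the seeds.

*Proof.* No family is useful, so each family with fewer than $b$ sets leaves at least $\theta|W|$ elements of $W$ uncovered. Each pair $(\omega_i,w_i)$ takes every value with at least half its uniform probability. The expected number of unopened bits is thus at least $k\gamma\theta/2=4/\eta$.

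The number of unopened bits is a sum of pairwise independent indicators, so its variance is at most its mean. By Chebyshev's inequality, it is zero with probability at most $\eta/4$. □

If $B$ does not open bit $i$ of an entity, flipping $z_i$ gives another entity that agrees with it on all of $B$. So an isolated entity has all its bits opened. By Claims 2 and 3, the fraction of isolated entities is at most $\eta/2+\eta/4<\eta$. This contradicts the hypothesis on $B$, and completes the proofs of Lemma 5 and Theorem 3. □
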